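# The Convergence Rate of the Central Path in Constrained Feedback Stackelberg Games: A Sharp Fibonacci Law for Regular Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods for constrained feedback Stackelberg games relax complementary slackness to $s\gamma=\rho$ and drive $\rho$ to zero. We determine how fast the exact equilibria of the relaxed games approach a local equilibrium of the original game. We treat smooth games with inequality constraints and *regular* equilibria, which satisfy a constraint qualification, a partial strict complementarity condition, and a second-order condition at every move. The policies need not be differentiable. If some constraint is active, the error is of exact order $\rho^{1/\nu}$, where the integer $\nu$ is determined by which multipliers vanish. In a game with $D$ moves, $\nu$ is at most the Fibonacci number $F_{D+2}$, and this bound is attained. A time-invariant scalar linear quadratic game with two players, horizon $T$, and one constraint has $\nu=F_{2T+3}$, and this value survives all small perturbations of its coefficients. We also give a three-player example in which the quasi-policy approximation converges to a point that is not an equilibrium.

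## 1. Introduction

In a feedback Stackelberg game, players act in turn and anticipate the policies of all later movers. Inequality constraints put kinks in these policies, which makes a feedback Stackelberg equilibrium (FSE) hard to compute. Li, Sojoudi, Tomlin, and Fridovich-Keil [1] smooth the kinks with a primal-dual interior point homotopy. They require each slack and its multiplier to have product $\rho$, solve the resulting equations, and reduce $\rho$ geometrically.

The convergence rate in [1] concerns the Newton iteration at fixed $\rho$. We ask about the outer loop: *how small must $\rho$ be for the relaxed equilibrium to be close to the true one?*

For a single optimizer, under standard regularity conditions, the error is $O(\rho)$ with strict complementarity and $O(\rho^{1/2})$ without it. The second case is exceptional in optimization, and the KKT conditions of [1] exclude it. In a hierarchy it is not exceptional, because a leader may prefer to place a follower exactly at a kink. The leader's policy then has a kink of its own, where an earlier mover may place the leader, and so on. We show that each step in such a chain slows the homotopy by a precise amount.

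We make three contributions. (1) For regular equilibria of smooth games, in any dimension, we derive a normal form for the relaxed policies. It gives the exact convergence exponent and a Fibonacci bound on its reciprocal. (2) We show that the bound is sharp, and that Fibonacci rates occur on open sets of linear quadratic (LQ) games. On these games, the asymptotic number of outer iterations per digit of accuracy is exponential in the horizon, even if every relaxed game is solved exactly. (3) We show by example that discarding high-order policy gradients, as in [1], can change the limit of the homotopy.

## 2. Related Works

KKT conditions for constrained feedback equilibria, and their quasi-policy approximation, were introduced for Nash games in [2]. They were extended to Stackelberg games in [1], and quasi-policies were applied to mixed hierarchies in [3].

For a single decision maker, the central path is smooth in $\rho$ under the classical regularity conditions [4]. Square-root behavior without strict complementarity is studied in [5, 6]. Basu and Mohammad-Nezhad [7] give worst-case rates and smooth reparametrizations for critical paths in polynomial optimization.

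With two moves, the homotopy is a smoothing method for a mathematical program with complementarity constraints [8]. Ralph and Wright [9] bound the error of related regularizations by powers of the parameter. For bilevel programs with a strongly convex lower level, Jiang et al. [10] record an $O(\rho^{1/2})$ bound on the leader's reduced cost and prove convergence of its gradient under strict complementarity. Our regularity conditions apply the standard conditions of this literature [9, 11] at every move, and our linearization argument is the one behind strong regularity [12]. We know of no earlier determination of the rate for hierarchies of arbitrary depth.

The recursion for our exponents has a geometric precedent. Colley, Kennedy, and Shanbrom [13] repeatedly lift the curves $x_1x_2=t$ to their tangent directions and obtain binomial curves whose exponents obey an additive recursion of the same kind. Related geometry produces Fibonacci numbers for a car with trailers [14]. Our contribution is to show that backward induction carries out this recursion, and that it governs the error of the homotopy.

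## 3. Constrained Feedback Stackelberg Games and Their Central Path

Consider $N$ players and dynamics $x_{t+1}=f_t(x_t,u_t)$ for $t=0,\dots,T$. Within a stage, players act in index order, so there are $D=N(T+1)$ moves. We number them backward: move $1$ is the last.

Let $v_k$ be the action at move $k$, and let $h_k=(x_0,v_D,\dots,v_{k+1})$ be the history before it. Thus $h_{k-1}=(h_k,v_k)$, and $z=h_0$ is the complete play. After substituting the dynamics, the cost $J_k$ of the player making move $k$ and each scalar constraint $g_l\ge0$ are functions of $z$.

**Assumption 3.1.** The dynamics, costs, and constraints are $C^\infty$. There are finitely many inequality constraints, and no equality constraints besides the dynamics.

We attach constraint $l$ to the last move $k(l)$ at which a player holding it can influence it. Let $C_k$ contain the constraints with $k(l)\le k$ that are held by the player making move $k$. Several players may hold the same constraint.

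Fix a play $z^*$, and set $Z_{0,\rho}(z)=z$. For $\rho>0$, the policy $\pi_{k,\rho}(h)$ minimizes

$$
J_k(z)-\rho\sum_{l\in C_k}\log g_l(z),\qquad z=Z_{k-1,\rho}(h,v), \tag{3.1}
$$

over $v$ in a small closed ball about $v_k^*$. For $\rho=0$, it minimizes $J_k(z)$ subject to $g_l(z)\ge0$, $l\in C_k$. In both cases, the resulting play is

$$Z_{k,\rho}(h)=Z_{k-1,\rho}(h,\pi_{k,\rho}(h)).$$

The play $z^*$ is a *local FSE* if $\pi_{k,0}(h_k^*)=v_k^*$ for all $k$. We call $\rho\mapsto Z_{D,\rho}(x_0)$ the *central path*. With multipliers $\rho/g_l$, stationarity in (3.1) gives the relaxed KKT conditions of [1] with exact policy gradients.

We write $a\asymp b$ if $a/b$ lies between positive constants for small $\rho>0$. All constants may depend on the game. The Fibonacci numbers are normalized by $F_1=F_2=1$.

## 4. Regularity Conditions for Local Feedback Stackelberg Equilibria

Regularity concerns only the game with $\rho=0$. We define it one move at a time. Theorem 5.1 and its proof show that the objects needed at each move exist once the later moves are regular.

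Suppose moves $1,\dots,k-1$ have been treated. They leave a set $P_{k-1}$ of *pending* constraints, with $P_0=\emptyset$. Each $j\in P_{k-1}$ carries a *pair* $(s_j,\gamma_j)$ of nonnegative piecewise smooth functions of $h_{k-1}$. Their product is zero, and both vanish at $h_{k-1}^*$. They measure displacement on the two sides of a kink.

Let $\varphi(v)=J_k(Z_{k-1,0}(h_k^*,v))$. The *walls* of move $k$ are the functions $s_j,\gamma_j$ for $j\in P_{k-1}$, and the constraints $g_l$ with $k(l)=k$. We view them as functions of $v$ along the same continuation. A wall is *active* if it vanishes at $v_k^*$.

**(R1)** Given numbers $\xi_c$, indexed by the active walls, with $0\le\xi_{s_j}\perp\xi_{\gamma_j}\ge0$, some direction $e$ satisfies $c'(v_k^*;e)=\xi_c$ for all active $c$.

Under (R1), there are unique multipliers $\lambda_c^*\ge0$ such that

$$\varphi'(v_k^*;e)=\sum_{c\text{ active}}\lambda_c^*\,c'(v_k^*;e)\quad\text{for all }e.$$

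An active wall is *firm* if $\lambda_c^*>0$, and *weak* otherwise.

**(R2)** At least one wall in each pair is firm.

**(R3)** The restriction of $\varphi$ to the set where the firm walls vanish has a positive definite Hessian at $v_k^*$.

The set in (R3) is a manifold with corners on which $\varphi$ is smooth.

By (R2), each constraint has at most one weak wall. Let $P_k$ consist of the constraints that have one. For $j\in P_k$, the new $s_j(h)$ is the value of that wall at $\pi_{k,0}(h)$. The new $\gamma_j(h)$ is its Lagrange multiplier when the cost is minimized with firm walls zero and weak walls nonnegative.

A constraint that first becomes pending has *type* $(1,1)$. While it remains pending, its type changes at each move by

$$
(p,q)\longmapsto
\begin{cases}
(p+q,\;p)&\text{if }\gamma_j\text{ is weak},\\
(p+q,\;q)&\text{if }s_j\text{ is weak}.
\end{cases}\tag{4.1}
$$

**Definition 4.1 (Regular equilibria and their order).** A local FSE is *regular* if (R1)–(R3) hold at every move. The *order* $\nu_l$ of constraint $l$ is $1$ if it is never pending, and is $p+q$ for its last type $(p,q)$ otherwise. The order of the equilibrium is $\nu=\max_l\nu_l$.

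*Remark 4.2.* When nothing is pending, (R1) is the linear independence constraint qualification, (R2) is vacuous, and (R3) is the strong second-order condition. Strict complementarity at every move gives $\nu=1$. Condition (R1) requires each mover to control the pending kinks independently, and we do not claim that it is generic.

## 5. Normal Form and Convergence Rate

The rule (4.1) has a simple interpretation. Stationarity of $as+b\gamma$ on the curve $s^p\gamma^q=\rho$ means that $as/p=b\gamma/q$. If $a$ and $b$ stay positive, then $s,\gamma\asymp\rho^{1/(p+q)}$. If $b$ vanishes at the equilibrium, eliminating $s$ gives the new curve $\gamma^{p+q}b^p\asymp\rho$. The next theorem makes this exact for coupled constraints.

**Theorem 5.1 (Normal Form).** *Under Assumption 3.1, suppose moves $1,\dots,k$ are regular at $z^*$. Let $(p_j,q_j)$ be the type of $j\in P_k$. Let $\tau$ have one component for each $l\notin P_k$ with $k(l)\le k$, and put $\tau_l(\rho)=\rho^{1/\nu_l}$.*

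*There are smooth functions $\Psi$, $S_j$, $\kappa_j>0$, and $Y_l$ of $(h,\gamma,\tau)$, where $\gamma\in\mathbb R^{P_k}$, defined near $(h_k^*,0,0)$, with the following properties.*

1. *At $(h_k^*,0,0)$, we have $S=0$, and $\partial_\gamma S$ is positive definite.*
2. *For $h$ near $h_k^*$ and small $\rho\ge0$, the policies of moves $1,\dots,k$ exist and are unique. Moreover, $Z_{k,\rho}(h)=\Psi(h,\gamma,\tau(\rho))$, where $\gamma$ is the unique small solution of*
$$
S_j\ge0,\qquad\gamma_j\ge0,\qquad S_j^{p_j}\gamma_j^{q_j}=\rho\,\kappa_j\qquad(j\in P_k). \tag{5.1}
$$
3. *At this solution, $g_l\ge0$ and $Y_lg_l=\rho$ whenever $k(l)\le k$. If $\rho=0$, then $(S_j,\gamma_j)$ is the pair defined in Section 4.*

All proofs are given in Appendix A. Taking $k=D$ leads to our main result.

**Theorem 5.2 (Exact Rate).** *Under Assumption 3.1, let $z^*$ be a regular local FSE of order $\nu$.*

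1. *For $x_0$ near $x_0^*$ and small $\rho$, we have $\|Z_{D,\rho}(x_0)-Z_{D,0}(x_0)\|\le C\rho^{1/\nu}$. If some constraint is active at $z^*$, then*
$$\|Z_{D,\rho}(x_0^*)-z^*\|\asymp\rho^{1/\nu}.$$
2. *A constraint belonging to exactly $d$ of the sets $P_k$ has order at most $F_{d+2}$. Hence $\nu\le F_{D+2}$, and $\nu\le F_{D+1}$ if $P_D=\emptyset$.*
3. *Suppose $P_D=\emptyset$. Then the central path is a smooth function of $x_0$ and the numbers $\rho^{1/\nu_l}$. In any smooth finite-dimensional family of games containing this one, all nearby games and initial states have a regular local FSE with the same orders.*

The bound on $\nu$ does not depend on the dimensions or on the number of constraints. Suppose some constraint is active, each relaxed game is solved exactly, and each outer iteration multiplies $\rho$ by $\sigma\in(0,1)$. By part 1, accuracy $\epsilon$ then takes

$$\nu\,\frac{\log(1/\epsilon)}{\log(1/\sigma)}+O(1)$$

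outer iterations as $\epsilon\to0$.

## 6. Constrained Linear Quadratic Games

### 6.1. Sharpness of the Fibonacci Bound

Consider the scalar two-player game

$$
\begin{gathered}
x_{t+1}=x_t+u_t^1+u_t^2,\qquad x_{T+1}\ge0\ \text{ (held by player 2)},\\
J^1=\sum_{t=0}^T\big(\tfrac12\|u_t\|^2+x_t\big)+x_{T+1},\qquad
J^2=\sum_{t=0}^T\big(\tfrac12\|u_t\|^2-x_t-u_t^1\big).
\end{gathered}\tag{6.1}
$$

Player 1 wants the position low after player 2 moves, and player 2 wants it high after player 1 moves.

**Theorem 6.1 (Sharpness).** *Let $T\ge0$ and $0\le x_0<1/2$. In (6.1), the play with $u_0^1=-x_0$ and all other controls zero is a regular local FSE.*

1. *If $x_0=0$, its order is $F_{2T+4}=F_{D+2}$.*
2. *If $x_0>0$, then $P_D=\emptyset$ and its order is $F_{2T+3}=F_{D+1}$. The central path therefore has error $\asymp\rho^{1/F_{2T+3}}$, both in this game and in every LQ game with sufficiently close coefficients.*

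| $T$ | 0 | 1 | 2 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $F_{2T+3}$ | 2 | 5 | 13 | 233 | 28,657 | 433,494,437 |

Adding inactive control bounds makes the feasible set compact without changing the order. The other outcomes of (4.1) also occur.

**Proposition 6.2.** *Let $D=2(T+1)$ and $1\le d<D$. Every sequence of $d$ types that starts at $(1,1)$ and follows (4.1) occurs at a regular local FSE of a scalar two-player LQ game with one constraint and $P_D=\emptyset$. In particular, every integer $\nu\ge2$ occurs as the order on an open set of LQ games.*

### 6.2. The Limit of the Quasi-Policy Approximation

The algorithm in [1] obtains policy gradients by linearizing the later players' KKT conditions while holding the policy gradients inside them constant. Its justification assumes that the limiting policies are differentiable. At a kink, the discarded terms can determine the limit.

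**Proposition 6.3.** *Consider one stage with three players and*

$$x_1=x_0+u^1+u^2+u^3,\qquad J^1=J^3=\tfrac12\|u\|^2,\qquad J^2=\tfrac12\|u\|^2+x_1,$$

*where player 3 holds $x_1\ge0$. Let $0<x_0<1$. The unique local FSE is $u=(-x_0/2,-x_0/2,0)$, and it is regular of order $2$. The quasi-policy KKT conditions have exactly one solution for each $\rho>0$. As $\rho\to0$, its controls converge to a play with $u^1>-x_0/3$.*

In this game the central path converges at rate $\rho^{1/2}$, while the quasi-policy path has a limiting error greater than $x_0/6$.

## 7. Conclusions

At a regular local FSE with an active constraint, the central path has error of exact order $\rho^{1/\nu}$. The integer $\nu$ follows the recursion (4.1), and its worst case grows as the Fibonacci sequence, even on open sets of scalar LQ games. These results are local and asymptotic. It remains open to find the worst-case rate when (R1) or (R2) fails, and to design a homotopy that identifies the pending constraints and avoids the slowdown.

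## Appendix A. Supplementary Results

**Lemma A.1.** *Let $S(y,\gamma)$ and $\kappa(y,\gamma)>0$ be smooth near $(y^*,0)$. Suppose $S(y^*,0)=0$ and $\partial_\gamma S(y^*,0)$ is positive definite. For $y$ near $y^*$ and small $\rho\ge0$, system (5.1) has exactly one solution $\gamma(y,\rho)$ in a fixed ball about $0$. It is continuous, is smooth in $y$ for $\rho>0$, and satisfies*

$$\|\gamma(y,\rho)-\gamma(\tilde y,0)\|\le C\big(\|y-\tilde y\|+\max_j\rho^{1/(p_j+q_j)}\big).$$

*For $\rho=0$ it is piecewise smooth. Its derivative at $y^*$ in direction $e$ is the unique solution of $0\le\dot\gamma\perp\partial_yS\,e+\partial_\gamma S\,\dot\gamma\ge0$.*

*Proof.* Put $\kappa^*=\kappa(y^*,0)$, $\tilde S_j=\varepsilon S_j(\kappa_j^*/\kappa_j)^{1/p_j}$, and $r_j=\varepsilon^{p_j}\kappa_j^*\rho$. System (5.1) places $(\tilde S_j,\gamma_j)$ on the curve $\{\alpha,\beta\ge0:\alpha^{p_j}\beta^{q_j}=r_j\}$.

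On this curve, $\beta-\alpha$ takes every real value once, so the curve can be written as $\beta=f_{j,\rho}(\beta-\alpha)$. The function $f_{j,\rho}$ is $1$-Lipschitz, continuous in $\rho$, and smooth for $\rho>0$. Also,

$$0\le f_{j,\rho}(t)-\max(t,0)=\min(\alpha,\beta)\le r_j^{1/(p_j+q_j)}.$$

Thus (5.1) is the fixed point equation $\gamma=f_\rho(\gamma-\tilde S(y,\gamma))$. For small $\varepsilon>0$, we have $\|I-\varepsilon\,\partial_\gamma S(y^*,0)\|_2<1$, so its right side is a uniform contraction of a small ball. This gives existence, uniqueness, continuity, and the estimate. The implicit function theorem gives smoothness for $\rho>0$.

For $\rho=0$, the solution is a selection of the smooth solutions of $S_I=0$, $\gamma_{I^c}=0$, over index sets $I$. Its difference quotients are bounded. Every limit of them solves the stated linear complementarity problem, whose solution is unique by positive definiteness. ∎

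### Proof of Theorem 5.1

For $k=0$, take $\Psi=h$. Assume the theorem for $k-1$, and put $w=(v,\gamma)$ and $w^*=(v_k^*,0)$. Through the previous normal form, $J=J_k$, $g_l$, $Y_l$, $S_j$, and $\kappa_j$ become smooth functions of $(h,w,\tau)$, where $h=h_k$. In particular, the walls extend to smooth functions of $w$. Below, $\nabla$ is the gradient in $w$.

Let $\Sigma_\rho(h)$ be the set of $w$ near $w^*$ satisfying the previous system (5.1). By Lemma A.1, it is a graph over $v$.

**Step 1: The regularity conditions.** By Lemma A.1, the vectors $(e,\dot\gamma)$ are exactly the $\delta w$ with $0\le\nabla S_j^\top\delta w\perp\nabla\gamma_j^\top\delta w\ge0$ for all $j$. The vectors $\xi$ allowed in (R1) span their whole space. Hence (R1) is equivalent to linear independence of the gradients of the active walls.

Complete the active walls to a coordinate system for $w$. In these coordinates, the feasible set at $\rho=0$ is locally a product of lines, half-lines, and sets $\{0\le\alpha\perp\beta\ge0\}$. Local minimality therefore gives $\nabla J=\sum_c\lambda_c^*\nabla c$ at $w^*$, with $\lambda^*\ge0$. These are the multipliers of Section 4. Set $\lambda_c^*=0$ for inactive walls.

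Let $M$ be the smooth manifold on which the firm walls vanish, and let $E$ be its tangent space at $w^*$. If $(0,\delta\gamma)\in E$, then (R2) gives $\delta\gamma^\top\partial_\gamma S\,\delta\gamma=0$, so $\delta\gamma=0$. Thus projection embeds $M$ locally in the space of actions. The set in (R3) is the image of the part of $M$ where the weak members of pairs are nonnegative. Consequently, (R3) says that

$$W=\nabla^2\Big(J-\sum_c\lambda_c^*c\Big)\quad\text{is positive definite on }E.$$

By the second-order sufficient condition, $v_k^*$ is a strict local minimizer.

**Step 2: Barrier terms from later moves.** Define

$$\eta=\sum_{l\in C_k,\ k(l)<k}Y_l\nabla g_l.$$

On $\Sigma_0(h)$ we have $Y_lg_l=0$. Where $Y_l\ne0$, the function $g_l$ vanishes locally on $\Sigma_0(h)$. So $\eta$ annihilates every tangent direction of $\Sigma_0(h)$.

Call a member of a pair *blocked* at $w$ if its partner is positive. Every positive coordinate direction is tangent to $\Sigma_0(h)$, except those of blocked walls. It follows that

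$$\eta(w)\in\operatorname{span}\{\nabla c(w):c\text{ blocked}\}\qquad(w\in\Sigma_0(h)). \tag{A.1}$$

In particular, $\eta(w^*)=0$.

Now take two coordinates, possibly equal, that are not firm walls. By (R2) they are not partners. The component of $\eta$ along one therefore vanishes on the positive axis of the other. Differentiating at $w^*$ gives

$$\delta w^\top(\partial_w\eta)\,\delta w=0\qquad(\delta w\in E). \tag{A.2}$$

**Step 3: A smooth system of equations.** Introduce an unknown $\lambda_c$ for each wall. For a pair $j$, write $a_j=\lambda_{S_j}$ and $b_j=\lambda_{\gamma_j}$. Set $\mu_j=a_jS_j/p_j$ if $S_j$ is firm, and $\mu_j=b_j\gamma_j/q_j$ otherwise. Impose

$$\nabla J-\eta+\sum_{j\in P_{k-1}}\mu_j\nabla\log\kappa_j=\sum_c\lambda_c\nabla c. \tag{A.3}$$

Add one equation per wall, as in the table. We omit the constraint index, and put $r=pb/(qa)$ in the fourth row. The quantities $\hat\gamma$ and $\hat\tau$ are new parameters.

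| Case | Equations | $\hat S$ | $\hat\kappa$ |
|---|---|---|---|
| $g$ inactive | $\lambda_g=\hat\tau/g$ | | |
| $g$ firm | $g=\hat\tau/\lambda_g$ | | |
| $g$ weak | $\lambda_g=\hat\gamma$ | $g$ | $1$ |
| $S,\gamma$ firm | $S=\hat\tau(\kappa r^q)^{1/(p+q)}$, $\ \gamma=\hat\tau(\kappa r^{-p})^{1/(p+q)}$ | | |
| $\gamma$ weak | $S=\frac{pb}{qa}\gamma$, $\ b=\hat\gamma$ | $\gamma$ | $\kappa(qa/p)^p$ |
| $S$ weak | $\gamma=\frac{qa}{pb}S$, $\ a=\hat\gamma$ | $S$ | $\kappa(pb/q)^q$ |

This is a smooth square system for $(w,\lambda)$. The point $(w^*,\lambda^*)$ solves it when $h=h_k^*$ and $\tau,\hat\tau,\hat\gamma$ vanish.

Linearize there, varying only $w$, $\lambda$, and $\hat\gamma$. Each right side in the table other than $\hat\gamma$ has zero derivative, since it contains either a factor $\hat\tau$ or two vanishing factors. Hence $\delta w\in E$, inactive walls have $\delta\lambda_c=0$, and weak walls have $\delta\lambda_c=\delta\hat\gamma_j$. Also $\delta\mu_j=0$, because $\mu_j$ is a multiple of a firm wall.

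Equation (A.3) thus gives $(W-\partial_w\eta)\delta w=\sum_c\delta\lambda_c\nabla c$. Multiplying by $\delta w$ and using (A.2), we obtain

$$\delta w^\top W\delta w=\sum_{j\in P_k}\delta\hat\gamma_j\,\delta\hat S_j. \tag{A.4}$$

Moreover, $\delta w=0$ implies $\delta\lambda=0$, by linear independence.

If $\delta\hat\gamma=0$, then (A.4) forces $\delta w=0$. The Jacobian is therefore invertible, and $(w,\lambda)$ is locally a unique smooth function of $(h,\hat\gamma,\tau,\hat\tau)$. If $\delta\hat\gamma\ne0$, then $\delta w\ne0$, so (A.4) shows that $\partial_{\hat\gamma}\hat S$ is positive definite.

Substitute this smooth function into $\Psi$, the old $Y_l$, and the last two columns of the table. Set $Y_l=\lambda_{g_l}$ for $k(l)=k$. These are the functions for move $k$, and part 1 is proved.

**Step 4: Every local minimizer solves the system.** Let $v$ near $v_k^*$ be an interior local minimizer for the mover, and let $w\in\Sigma_\rho(h)$ lie above it.

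Suppose first that $\rho>0$. Then $\Sigma_\rho(h)$ is given by

$$p_j\log S_j+q_j\log\gamma_j-\log\kappa_j=\log\rho.$$

The gradients of the left sides are

$$\frac{p_j}{S_j}\Big(\nabla S_j-\frac{S_j}{p_j}\nabla\log\kappa_j\Big)+\frac{q_j}{\gamma_j}\nabla\gamma_j.$$

They are independent by Step 1, since $S$ is small. Let $\mu_j$ be their Lagrange multipliers. Stationarity of (3.1) is exactly (A.3), with

$$a_jS_j=p_j\mu_j,\qquad b_j\gamma_j=q_j\mu_j,\qquad\lambda_{g_l}g_l=\rho. \tag{A.5}$$

The multipliers of inactive walls are $O(\rho)$. Equation (A.3) is linear in the remaining multipliers, with coefficient vectors close to the independent gradients of Step 1. Therefore

$$\|\lambda-\lambda^*\|\le C\big(\|h-h_k^*\|+\|w-w^*\|+\|\tau\|+\rho\big). \tag{A.6}$$

By (R2), one of $a_j,b_j$ is positive, and (A.5) then makes both positive.

Combining (A.5) with the previous system (5.1) gives the equations in the table, with $\hat\tau_l=\rho^{1/\nu_l}$. It also gives the new system (5.1). Indeed, the three rows with a weak wall yield, respectively,

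$$g\lambda_g=\rho,\qquad\gamma^{p+q}b^p=\rho\kappa(qa/p)^p,\qquad S^{p+q}a^q=\rho\kappa(pb/q)^q.$$

These are the types prescribed in Section 4.

Now suppose that $\rho=0$. In the coordinates of Step 1, minimality gives $\nabla J=\sum_c\lambda_c\nabla c$, where $0\le c\perp\lambda_c\ge0$ for every unblocked wall. By (A.1), subtracting $\eta$ changes only the multipliers of blocked walls. So (A.3) holds with $\mu=0$, and (A.6) holds as before.

Firm walls then have positive multipliers and must vanish. Hence weak walls are unblocked, and they are complementary to their unchanged multipliers. The table and the new system (5.1) again hold, and $(\hat S_j,\hat\gamma_j)$ is the pair of Section 4.

In both cases, Lemma A.1 determines $\hat\gamma$ uniquely, and Step 3 then determines $v$. Parts 2 and 3 follow once an interior minimizer exists.

**Step 5: Existence.** Choose a closed ball $V$ about $v_k^*$, small enough for Step 4, on which $v_k^*$ is the unique minimizer at $(h_k^*,0)$. By (R1), there are points $\bar v$ arbitrarily close to $v_k^*$ where all constraints attached to move $k$ are strictly positive. They remain so for $(h,\rho)$ near $(h_k^*,0)$, by continuity.

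Constraints attached to later moves hold automatically. For $\rho>0$ they satisfy $\rho/C\le g_l\le C$, since $Y_lg_l=\rho$. Their barrier terms therefore tend to zero uniformly on $V$. The other barrier terms are bounded below by $-C\rho$ and tend to zero at each $\bar v$.

A minimizer over $V$ thus exists. As $(h,\rho)\to(h_k^*,0)$, every limit of minimizers is feasible and has cost at most $\varphi(\bar v)$. Letting $\bar v\to v_k^*$ shows that this limit is $v_k^*$. Hence the minimizers are interior for $(h,\rho)$ near $(h_k^*,0)$. ∎

### Proof of Theorem 5.2

*Part 1.* The upper bound follows from Theorem 5.1 and Lemma A.1 with $y=(x_0,\tau)$.

For the lower bound, put $\Delta=\|Z_{D,\rho}(x_0^*)-z^*\|+\rho$. We claim that, along the central path, the variables $\gamma$ and $\tau$ of every normal form are $O(\Delta)$. Suppose this holds for $k-1$. At move $k$, both $h-h_k^*$ and $w-w^*$ are $O(\Delta)$. So are the active walls and, by (A.6), $\lambda-\lambda^*$. Each new $\hat\gamma_j$ is the multiplier of a weak wall. Each new $\hat\tau_l$ either equals $\rho$ or is comparable to the wall $S_l$. This proves the claim.

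For $j\in P_D$, (5.1) gives $\rho^{1/\nu_j}\le C\max(S_j,\gamma_j)=O(\Delta)$. Thus $\rho^{1/\nu}=O(\Delta)$, which proves the lower bound when $\nu>1$. When $\nu=1$, an active constraint has $g_l(z^*)=0$, while $g_l=\rho/Y_l\ge\rho/C$ on the central path.

*Part 2.* By induction in (4.1), the $d$-th type satisfies $q\le p\le F_{d+1}$ and $q\le F_d$. So $p+q\le F_{d+2}$. The case $d=0$ holds because $F_2=1$.

*Part 3.* The first assertion is Theorem 5.1. For the second, append the parameters of the game to $x_0$, and follow the perturbed play at $\rho=0$.

We claim that both members of every pair in every $P_k$ vanish along this play. For $k=D$ there are no pairs. If the claim holds for $k$, then the weak walls of move $k$ vanish together with their multipliers. Its firm walls vanish and have positive multipliers, by Step 4. This proves the claim for $k-1$.

By (A.1), $\eta=0$ at these points, so the multipliers in (A.3) are those of Section 4. The sets of firm and weak walls are therefore unchanged. Linear independence and positive definiteness persist, so the perturbed equilibrium is regular with the same types. ∎

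### Proof of Theorem 6.1

Let $y_k$ be the position before move $k$, so that $y_D=x_0$, $y_{k-1}=y_k+v_k$, and $y_0=x_{T+1}$. Player 2 makes the odd moves. The costs are

$$J^1=\tfrac12\sum_kv_k^2+\sum_{k\text{ even}}y_k,\qquad J^2=\tfrac12\sum_kv_k^2-\sum_{k\text{ odd}}y_k.$$

Put $\varepsilon_k=(-1)^{k-1}$. We prove the following by induction, for $y=y_k$ near $0$.

- If $\varepsilon_ky\le0$, move $k$ sends $y$ to $0$. Otherwise it sends $y$ to $y/2$, or to $y$ when $k=1$.
- The functions $s$ and $\gamma$ are positive multiples of $\max(\varepsilon_ky,0)$ and $\max(-\varepsilon_ky,0)$, respectively.
- The move is regular at $y=0$, and the resulting type is $(F_{k+1},F_k)$.

Move 1 projects $y$ onto $[0,\infty)$, so these statements hold for $k=1$. Assume them through $k$. Up to sunk terms, the cost of going from $y$ to $\zeta$ near $0$ at move $k+1$ is

$$
\tfrac12(\zeta-y)^2+
\begin{cases}
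\tfrac12\zeta^2,&\varepsilon_k\zeta\le0,\\
\tfrac14\zeta^2+\tfrac12|\zeta|,&\varepsilon_k\zeta\ge0,\ k\ge2,\\
|\zeta|,&\varepsilon_k\zeta\ge0,\ k=1.
\end{cases}\tag{A.7}
$$

In the middle case, the subsequent positions are $\zeta/2,0,\dots,0$, and the mover's linear cost is $\varepsilon_k\zeta/2$.

Condition (R1) holds because both walls have nonzero one-sided slopes. At $y=0$, the outward slope of (A.7) is positive on the side $s>0$. On the side $\gamma>0$, the slope is zero and the curvature is $2$. So $s$ is firm, $\gamma$ is weak, and the move is regular. Rule (4.1) gives the type $(F_{k+2},F_{k+1})$.

For small $y$, the minimizer is $y/2$ if $\varepsilon_ky\le0$. Otherwise it is $0$, and the multiplier of the weak wall is proportional to $|y|$. This completes the induction and proves part 1.

If $0<x_0<1/2$, apply the induction through move $D-1$. At move $D$, the outward slopes of (A.7) at $\zeta=0$ are $x_0$ and $1/2-x_0$, or $x_0$ and $1-x_0$ if $D=2$. Both walls are firm, and (R3) is vacuous. Hence $P_D=\emptyset$ and $\nu=F_D+F_{D-1}$. Theorem 5.2 gives the remaining assertions. ∎

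### Proof of Proposition 6.2

Use the dynamics and constraint of (6.1), with $z^*=0$ and costs $J^i=\sum_k(\frac12v_k^2+r_k^iv_k)$. Take $r_1^2=0$.

Suppose the constraint lies in $P_k$. Suppose also that, near $0$, move $k$ sends $y$ to $\alpha y$ on one side and to $0$ on the other, where $\alpha>0$, and that $s$ and $\gamma$ are positive multiples of $|y|$ on those respective sides. This holds for $k=1$.

Let player $i$ make move $k+1$. Its reduced cost is quadratic on each side of $0$, with curvature at least $1$. The sum of its two outward slopes is affine in $r_k^i$, with coefficient $\pm\alpha$. The number $r_k^i$ does not affect moves $1,\dots,k$, so we choose it to make the sum $1$.

By choosing $r_{k+1}^i$, we can now make the slopes $(1,0)$, $(0,1)$, or $(\frac12,\frac12)$. Each choice gives a regular move. The first two realize the two cases of (4.1) and preserve the induction hypothesis. The third removes the constraint from the pending set, and we use it at move $d+1$.

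At any earlier move, the reduced cost is a strictly convex quadratic near $0$. Choose the mover's own coefficient to make $0$ stationary. Finally, the types $(1,1),(2,1),\dots,(\nu-1,1)$ give order $\nu$, and openness follows from Theorem 5.2. ∎

### Proof of Proposition 6.3

Put $y_2=x_0+u^1$ and $y_1=y_2+u^2$. At $\rho=0$, player 3 chooses $x_1=\max(y_1,0)$. Player 2 then has a strictly convex problem. Its solution is $y_1=y_2/2$, $0$, or $y_2-1$, according as $y_2\le0$, $0\le y_2\le1$, or $y_2\ge1$.

On these intervals, player 1 pays $\frac12(y_2-x_0)^2$ plus $y_2^2/4$, $y_2^2/2$, or $1/2$, respectively. This cost decreases strictly up to $y_2=x_0/2$ and increases strictly afterward, which proves uniqueness. The constraint lies in $P_1$, both of its walls are firm at move 2, and player 1 has curvature $2$. So the equilibrium is regular of order $2$.

For $\rho>0$, the conditions of player 3 are $u^3=\gamma$, $s=y_1+\gamma$, and $s\gamma=\rho$, with $s,\gamma>0$. Its policy gradient is $\theta=\partial x_1/\partial y_1=s/(s+\gamma)\in(0,1)$. Thus

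$$s=\sqrt{\rho\theta/(1-\theta)},\qquad\gamma=\sqrt{\rho(1-\theta)/\theta}.$$

The condition of player 2 is $u^2-(1-\theta)u^3+\theta=0$. Linearizing it with $\theta$ held constant gives the quasi-policy gradient of $y_1$ with respect to $y_2$:

$$K(\theta)=\frac1{1+(1-\theta)^2}\in(\tfrac12,1).$$

The condition of player 1 is $u^1-(1-K)u^2-K(1-\theta)u^3=0$. Eliminating the controls leaves

$$x_0=G(\theta)+s-(3-2\theta)\gamma,\qquad G(\theta)=\theta\,(2-K(\theta)).$$

We have $G(0)=0$, $G(1)=1$, and $G'=2-K-2\theta(1-\theta)K^2\ge\frac12$. The right side therefore increases strictly from $-\infty$ to $+\infty$ on $(0,1)$, so there is exactly one solution.

As $\rho\to0$, this solution tends to $\theta_0=G^{-1}(x_0)$. Hence $s,\gamma\to0$, and

$$y_2\to\theta_0=\frac{x_0}{2-K(\theta_0)}>\frac{2x_0}{3}.$$

Since $u^1=y_2-x_0$, the claim follows. ∎
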